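# Can Recursive Tree-Shaped Rules Be Learned from Queries?

Claude

*Autonomous unpublished manuscript*

## Abstract

Rules that label a node whenever a tree pattern matches around it form a basic hypothesis class for relational data. Konev, Lutz, Ozaki and Wolter proved that recursive sets of such rules are exactly learnable in polynomial time when patterns follow edges forward only. They left open whether polynomial learnability survives when edges may also be followed backward, which gives the description logic $\mathcal{ELI}_{\rm lhs}$. We show that it does not. Unconditionally, learning targets of size $s$ requires membership and equivalence queries of total size $2^{s^{\Omega(1)}}$. This holds with one edge relation, patterns of depth ten, and counterexamples with nine nodes. We also show that, if one-way functions exist, predicting these theories with membership queries is at least as hard as predicting DNF formulas from random examples alone, whatever hypotheses the learner uses.

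## 1 Introduction

A tree-shaped rule inspects the neighborhood of a node and, if a given pattern is present, adds a label to the node. Added labels can trigger further rules. Such theories are a natural fragment of Datalog and of the ontology language OWL 2 RL, and tree-shaped rules also describe monotonic graph neural networks with max aggregation (Tena Cucala et al., 2023). Several cases are tractable in Angluin's (1988) model of learning from queries. Propositional Horn theories are learnable in polynomial time (Angluin et al., 1992). So are recursive theories whose patterns follow edges forward (Konev et al., 2018), and so is a single pattern that follows edges in both directions (ten Cate and Dalmau, 2022).

The common generalization of these cases has remained unresolved. Konev et al. (2018, Section 1) single out the extension of their language with inverse roles as a better approximation of OWL 2 RL, and state its polynomial learnability as an open problem. We settle the problem negatively. The proof constructs random rules whose effects are *masked*. On any fixed input, either the rule almost certainly fails to match, or its conclusion also follows by a recursive derivation that the learner could have predicted.

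Masking has two consequences. First, no learner achieves polynomial query complexity, even with unlimited computation. Second, under cryptographic assumptions, switching to auxiliary predicates, neural networks or other efficiently evaluable hypotheses does not give polynomial-time learning. Section 2 defines the model, Section 3 constructs the masked rules, and Section 4 derives the lower bounds. Section 5 compares them with the tractable cases.

## 2 Preliminaries: Rules and Queries

A *graph* has finitely many nodes, one directed edge relation $r$, and a set of labels at each node. Labels come from a finite set $\Sigma$ of *names*. *Concepts* are generated by
$$C ::= \top \mid A \mid C\sqcap C \mid \exists r.C \mid \exists r^-.C \qquad (A\in\Sigma).$$
We write $x\in C$ when node $x$ satisfies $C$. Here $\sqcap$ is conjunction, $\exists r.C$ asks for a successor in $C$, and $\exists r^-.C$ asks for a predecessor in $C$. Equivalently, a concept is a rooted labeled tree with oriented edges, and $x\in C$ exactly when some homomorphism from this tree sends the root to $x$. The *depth* of a concept is the depth of its tree. *Size* counts symbols, with each name counted as one.

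A *rule* has the form $C\sqsubseteq A$ with $A\in\Sigma$. It is *violated* at $x$ if $x\in C$ and $x\notin A$. An $\mathcal{ELI}_{\rm lhs}$ *theory* is a finite set of rules, and a *model* is a graph that violates none of them. Forbidding $r^-$ gives $\mathcal{EL}_{\rm lhs}$. These languages allow several edge relations, but we need only one.

The *closure* $\mathrm{cl}_T(J)$ of a graph $J$ is the least model of $T$ obtained by adding labels. A theory $T$ entails $C\sqsubseteq A$ exactly when the root of the tree of $C$ has label $A$ in its closure. Minimality gives
$$T\models M \ \text{ and }\ \mathrm{cl}_M(J)\models T \quad\Longrightarrow\quad \mathrm{cl}_T(J)=\mathrm{cl}_M(J). \tag{1}$$

The learner knows the set $\Sigma$ of names that occur in the target $T$. It has two kinds of queries.

- A *membership query* asks whether $T$ entails a given rule. We allow the stronger *closure query*, which submits any graph $J$ and returns $\mathrm{cl}_T(J)$.
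- An *equivalence query* submits a theory $H$ over $\Sigma$. The teacher answers "yes" if $H\equiv T$. Otherwise it returns a rule entailed by exactly one of the two theories.

A closure query *costs* its number of nodes and an equivalence query costs its number of rules, with a minimum cost of one. Cost is thus at most the size of the query. *Polynomial query learnability* requires the total size of the queries, at every moment, to be polynomial in the size of $T$ and of the largest counterexample so far.

The learner succeeds when it receives "yes". This loses no generality: a learner that halts with a correct theory can submit a shortest equivalent one as its last query.

## 3 Random Rules and Masking

### 3.1 Worlds and Conditions

Fix $d\ge2$. Let
$$\lambda=2d^2,\qquad L=6\lambda d,\qquad q \text{ a prime with } 2\lambda^2d\le q\le4\lambda^2d .$$
We identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. A *world* is a vector $a\in\mathbb F_q^d$. For each $1\le i\le d$ and $\alpha\in\mathbb F_q$ there is a *view* of *level* $i$,
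$$g_{i,\alpha}(a)=\sum_{j=1}^{i}a_j\alpha^{i-j}.$$
Thus $g_{i,0}(a)=a_i$, and $g_{i,\alpha}(a)=\alpha g_{i-1,\alpha}(a)+a_i$ for $i\ge2$. We abbreviate $g_{d,\alpha}$ to $g_\alpha$.

A *condition* is a formal statement $[g_{i,\alpha}=\sigma]$ with $\sigma\in\mathbb F_q$. There are $dq^2$ conditions, and each world satisfies exactly $dq$ of them. The letter $\pi$ always denotes a set of at most four conditions.

### 3.2 The Public Theory

We use the following names:

- $\mathit{Up}$, $\mathit{Dn}$ and $P$;
- $D_\pi$ for every $\pi$, abbreviated to $D_c$ for $\pi=\{c\}$ and to $D_{\alpha,\sigma}$ for $\pi=\{[g_\alpha=\sigma]\}$;
- $K_{\alpha,\sigma}$ for $\alpha,\sigma\in\mathbb F_q$;
- $N_{\alpha,i,j}$ for $\alpha\in\mathbb F_q$, $0\le i\le q$ and $0\le j\le\lambda$.

**Definition 3.1 (Link).** A triple $(x,v,z)$ is a *link* if there are edges $x\to u\to v\leftarrow u'\leftarrow z$ with $u\in\mathit{Up}$ and $u'\in\mathit{Dn}$. The nodes need not be distinct.

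The concept
$$\langle E\rangle C:=\exists r.\big(\mathit{Up}\sqcap\exists r.(E\sqcap\exists r^-.(\mathit{Dn}\sqcap\exists r^-.C))\big)$$
holds at $x$ exactly when there is a link $(x,v,z)$ with $v\in E$ and $z\in C$.

Informally, a node stands for a set of worlds, and $D_\pi$ says that none of them satisfies all of $\pi$. A link leads from a set to a subset. The label $K_{\alpha,\sigma}$ on its middle node says that the worlds with $g_\alpha=\sigma$ are kept.

Every target contains the following theory $T_0$.

| | Rule | Range |
|---|---|---|
| R1 | $\top\sqsubseteq D_\pi$ | no world satisfies $\pi$ |
| R2 | $D_\pi\sqsubseteq D_{\pi'}$ | $\pi\subseteq\pi'$ |
| R3 | $\bigsqcap_\sigma D_{\pi\cup\{[g=\sigma]\}}\sqsubseteq D_\pi$ | $\lvert\pi\rvert\le3$, $g$ a view |
| R4 | $\exists r.(\mathit{Dn}\sqcap\exists r.\exists r^-.(\mathit{Up}\sqcap\exists r^-.D_\pi))\sqsubseteq D_\pi$ | all $\pi$ |
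| R5 | $\exists r^-.(\mathit{Up}\sqcap\exists r^-.D_{\alpha,\sigma})\sqsubseteq K_{\alpha,\sigma}$ | all $\alpha,\sigma$ |
| R6 | $\top\sqsubseteq N_{\alpha,0,0}$ | all $\alpha$ |
| R7 | $N_{\alpha,i,j}\sqcap D_{\alpha,i}\sqsubseteq N_{\alpha,i+1,j}$ | $i<q$ |
| R8 | $N_{\alpha,i,j}\sqcap\langle K_{\alpha,i}\rangle P\sqsubseteq N_{\alpha,i+1,j+1}$ | $i<q$, $j<\lambda$ |
| R9 | $N_{\alpha,q,j}\sqsubseteq P$ | all $\alpha,j$ |

Along a link $(x,v,z)$, rule R4 copies every $D_\pi$ from $x$ to $z$. Rule R5 turns $D_{\alpha,\sigma}$ at $x$ into $K_{\alpha,\sigma}$ at $v$. Rules R6–R9 scan the values of one view, which gives the following property in every model of $T_0$.

**(Scan)** Let $\alpha\in\mathbb F_q$ and $S\subseteq\mathbb F_q$ with $|S|\le\lambda$. If $x\in\langle K_{\alpha,\sigma}\rangle P$ for all $\sigma\in S$ and $x\in D_{\alpha,\sigma}$ for all $\sigma\notin S$, then $x\in P$.

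**Definition 3.2 (Liveness).** A set $\pi$ is *dead* at $x$ if $x\in D_\pi$, and *live* otherwise. A condition $c$ is live if $\{c\}$ is. A world is live at $x$ if every condition it satisfies is live at $x$.

A query may label its nodes arbitrarily, so the labels need not describe any actual set of worlds. When few conditions are live, however, R1–R3 force them to come from a short list of worlds.

**Lemma 3.1 (Decoding).** Let $x$ be a node of a model of $T_0$ at which at most $\lambda q/2$ conditions are live. Let $W$ be the set of worlds live at $x$. Then:

1. $|W|\le\lambda$, and $g_\alpha$ is injective on $W$ for at least $q/2$ values of $\alpha$.
2. Every live $\pi$ with $|\pi|\le2$ is satisfied by a world in $W$.

*Proof idea.* Recover a world one coordinate at a time. A single view identifies the prefix recovered so far, so four conditions suffice for each step. Appendix A.1 gives the full proof.

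### 3.3 Random Rule Bodies

Define
$$\begin{aligned}
\mathit{Loop}&:=\exists r.\Big(\mathit{Up}\sqcap\mathit{Dn}\sqcap\exists r.\textstyle\bigsqcap_{\alpha,\sigma}K_{\alpha,\sigma}\Big),\\
\mathit{Ready}&:=\mathit{Loop}\sqcap\langle\top\rangle(D_\emptyset\sqcap\mathit{Loop}),\\
\mathit{Iso}_a&:=\mathit{Ready}\sqcap\textstyle\bigsqcap_{c\text{ false at }a}D_c .
\end{aligned}$$
A node $x\in\mathit{Loop}$ has a link $(x,v,x)$ whose middle node carries every $K$-name. The concept $\mathit{Iso}_a$ isolates the world $a$. For $\alpha\in\mathbb F_q$ and $F\subseteq\mathbb F_q$, let
$$\mathit{Test}(\alpha,F):=\Big\langle\textstyle\bigsqcap_{\sigma\in F}K_{\alpha,\sigma}\Big\rangle\Big(\mathit{Ready}\sqcap\bigsqcap_{\sigma\notin F}D_{\alpha,\sigma}\Big).$$
Empty conjunctions are $\top$.

**Definition 3.3 (Random body).** Make the following choices independently. Put each condition in a set $\Lambda$ with probability $1/(dq)$. For $1\le\ell\le L$, choose $\alpha_\ell\in\mathbb F_q$ uniformly, and put each element of $\mathbb F_q$ in $F_\ell$ with probability $1/\lambda$. The *random body* is
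$$B:=\bigsqcap_{c\in\Lambda}D_c\ \sqcap\ \bigsqcap_{\ell=1}^{L}\mathit{Test}(\alpha_\ell,F_\ell).$$

A random body has depth ten. Throughout, $B_1,\dots,B_m$ are independent random bodies, where $m=\lceil4d(1+\ln q)\rceil$.

**Lemma 3.2 (Coverage).** With probability at least $1-e^{-d}$, for every world $a$ there is an index $l$ such that $\mathit{Iso}_a$ implies $B_l$ in all models of $T_0$.

The proof is in Appendix A.2. We call this event *coverage*. Although the bodies together match every isolated world, they almost never match at a node where $P$ cannot be derived from isolated worlds.

**Definition 3.4 (Exposed world).** A world $a$ is *exposed* in a graph if the rule $\mathit{Iso}_a\sqsubseteq P$ is violated at some node.

**Theorem 3.1 (Masking).** Fix a model of $T_0$ and a node $x\notin P$ at which no exposed world is live. Then $\Pr_B[x\in B]\le e^{-d}$.

*Proof idea.* If many conditions are live at $x$, then $\Lambda$ almost certainly contains one. Otherwise Lemma 3.1 gives a short list of worlds. A node that passes nearly all tests has links to nodes isolating each of these worlds. Those nodes carry $P$, so (Scan) would put $P$ on $x$. Appendix A.3 gives the full proof.

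## 4 Lower Bounds for Learning

### 4.1 Small Counterexamples

A learner's budget grows with the counterexamples it receives. We must therefore refute even very large rules with small counterexamples. All of ours are labelings of the path
$$v_0\leftarrow u_0\leftarrow p_0\to u_1\to v_1\leftarrow u_2\leftarrow p_1\to u_3\to v_2,$$
with $\mathit{Up}=\{u_0,u_2,u_3\}$ and $\mathit{Dn}=\{u_0,u_1,u_3\}$. Its only links are $(p_0,v_0,p_0)$, $(p_1,v_1,p_0)$ and $(p_1,v_2,p_1)$.

**Definition 4.1 (Balanced sets and their graphs).** A nonempty set $U$ of worlds is *balanced* if each $g_\alpha$ is either constant on $U$ or takes more than $\lambda$ values on $U$. The graph $I_U$ is the path above. Every name other than $\mathit{Up}$ and $\mathit{Dn}$ holds at every node, with these exceptions:

- $P$ fails at $p_1$.
- $D_\pi$ fails at $p_1$ if some world in $U$ satisfies $\pi$.
- $N_{\alpha,i,j}$ fails at $p_1$ if $g_\alpha$ is constant on $U$ with a value below $i$, or if it takes more than $j$ values below $i$ on $U$.
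- $K_{\alpha,\sigma}$ fails at $v_1$ if $g_\alpha(a)=\sigma$ for all $a\in U$.

Singletons are balanced, and we write $I_a$ for $I_{\{a\}}$.

**Lemma 4.1 (Small models).** Every $I_U$ is a model of $T_0$. In $I_a$, the rule $\mathit{Iso}_a\sqsubseteq P$ is violated at $p_1$. If $|U|\ge2$, no world is exposed in $I_U$.

**Lemma 4.2 (Small counterexamples).** Suppose a rule of any size is violated at the same node $w$ of $I_a$ for more than $\lambda^d$ worlds $a$. Then it is violated at $w$ in $I_U$ for some balanced $U$ with $|U|\ge2$.

Appendices B.1 and B.2 prove these lemmas.

### 4.2 Exact Learning

**Theorem 4.1 (Query complexity).** For every $d\ge2$ and every learner, possibly randomized, there are an $\mathcal{ELI}_{\rm lhs}$ theory $T$ and a teacher for $T$ such that:

1. $T$ has size $O(d^{44})$, one edge relation, and depth at most ten.
2. With probability $1-o(1)$ as $d\to\infty$, every equivalence query made within total cost $2^d$ receives a counterexample with nine nodes.

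In particular, $\mathcal{ELI}_{\rm lhs}$ is not polynomial query learnable, even with closure queries.

*Proof.* Let
$$T=T_0\cup\{B_l\sqsubseteq P:l\le m\},\qquad M=T_0\cup\{\mathit{Iso}_a\sqsubseteq P:a\in\mathbb F_q^d\}.$$
The size of $T$ is $O((dq^2)^4)=O(d^{44})$. Under coverage, $T\models M$. Write $C_{U,w}$ for the concept whose tree is $I_U$ rooted at $w$.

Fix the learner's coins. Up to total cost $2^d$, answer its queries as follows, without looking at $T$.

- To a closure query $J$, return $\mathrm{cl}_M(J)$ and *record* this graph.
- If a hypothesis $H$ has some $I_a$ as a model, return $C_{\{a\},p_1}\sqsubseteq P$. By Lemma 4.1, $M$ entails this rule and $H$ does not.
- Otherwise every $I_a$ violates $H$. There are at most $9\cdot2^d$ pairs of a rule and a node, and $q^d>9\cdot2^d\lambda^d$. By Lemma 4.2, some rule $C\sqsubseteq A$ of $H$ is violated at a node $w$ of some $I_U$ with $|U|\ge2$. Return $C_{U,w}\sqsubseteq A$ and *record* $I_U$. The theory $H$ entails the returned rule, and $I_U$ violates it.

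The recorded graphs are models of $M$, so they have no exposed worlds. They are independent of the $B_l$ and have at most $9\cdot2^d$ nodes in total. By Theorem 3.1, all of them are models of $T$, except with probability at most $9m(2/e)^d$.

If they are all models of $T$ and coverage holds, every answer is correct for $T$. For closure queries this is (1). Counterexamples of the first kind are entailed by $T$, and those of the second kind are not. The total failure probability is at most $e^{-d}+9m(2/e)^d=o(1)$.

Averaging gives one $T$ for which this bound holds over the learner's coins. Its teacher gives the answer above whenever that answer is correct, and any correct answer otherwise. Nine-node counterexamples have size $O(d^{44})$, so no polynomial budget reaches $2^d$. ∎

### 4.3 Prediction with Arbitrary Hypotheses

We next remove the restriction on hypotheses, using the prediction model of Angluin and Kharitonov (1995). A predictor receives $\Sigma$ and bounds on the sizes of the target and the examples. It may draw rules from an unknown distribution, labeled by whether $T$ entails them, and it may ask closure queries. It then receives a fresh rule from the distribution and must predict its label without further queries.

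A class is *predictable* if, for every constant $\varepsilon>0$, some polynomial-time predictor has error at most $\varepsilon$ for all targets and distributions, once the size bounds are large enough. For DNF formulas, examples are assignments and no queries are allowed.

**Theorem 4.2 (Prediction).** Assume that one-way functions secure against polynomial-size circuits exist. If $\mathcal{ELI}_{\rm lhs}$ theories with one edge relation and depth at most ten are predictable with closure queries, then DNF formulas are predictable from random examples alone.

*Proof sketch.* A world encodes an assignment together with a digital signature. Each random body is conjoined with each term of the formula. By Theorem 3.1, a closure query can be answered from the examples already drawn, unless it exposes a world containing a forged signature. Appendix B.3 gives the full proof.

**Remark.** DNF formulas are not efficiently learnable if local pseudorandom generators with arbitrary polynomial stretch exist, in the sense of Daniely and Vardi (2021). Equivalence queries can be simulated by sampling (Angluin, 1988). Under the two assumptions, Theorem 4.2 therefore rules out polynomial-time exact learning with any polynomial-time evaluable hypothesis class.

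## 5 Problem Analysis

The table places our results beside the neighboring cases.

| Target | Recursion | Backward edges | Exact learning |
|---|---|---|---|
| Propositional Horn theory | yes | no edges | polynomial time (Angluin et al., 1992) |
| One $\mathcal{ELI}$ concept | no | yes | polynomial time (ten Cate and Dalmau, 2022) |
| $\mathcal{EL}_{\rm lhs}$ theory | yes | no | polynomial time (Konev et al., 2018) |
| $\mathcal{ELI}_{\rm lhs}$ theory | yes | yes | total query size $2^{s^{\Theta(1)}}$ |

The upper bound in the last row comes from submitting all theories in order of size. The lower bound is Theorem 4.1. Evaluation is not the obstacle, since closures are computable in polynomial time by dynamic programming over the rule bodies.

The construction uses both features of the last row. Backward edges let a link return to its starting node, so a node that witnesses one test can itself satisfy an entire body. Recursion then carries the resulting label $P$ back to the original node, which conceals whether a body matched there directly.

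## 6 Related Work and Conclusion

The closest work is Konev et al. (2018), which poses the problem. It also proves that $\mathcal{EL}$ theories are not polynomial query learnable, but that bound relies on existential quantifiers in rule conclusions. Funk et al. (2021) prove a lower bound for learning concepts under a given $\mathcal{ELI}$ ontology, which may also have such conclusions. Our conclusions are single names. For general function-free Horn theories, Khardon (1999) gives algorithms that are exponential in the number of variables per rule.

Several ingredients have established origins. Answering according to a theory that is too large to state follows the methods of approximate fingerprints and certificates (Angluin, 1990; Hellerstein et al., 1996). Rules R1–R3 enforce local consistency (Freuder, 1978). Maintaining a short list of prefixes is familiar from Kushilevitz and Mansour (1993). Lemma 4.2 combines the restriction argument behind the sunflower lemma (Erdős and Rado, 1960) with the fact that homomorphisms into an oriented path are closed under minima (Gutjahr et al., 1992). Using signatures to neutralize membership queries is due to Angluin and Kharitonov (1995). Here the learner can delete labels and assert any intermediate name, and the masking theorem is what makes their method apply.

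**Conclusion.** Adding inverse roles to $\mathcal{EL}_{\rm lhs}$ destroys polynomial query learnability. Under cryptographic assumptions, it also destroys efficient prediction with membership queries. We have not optimized the exponent of $s$ or the depth, and the least depth at which hardness begins remains open.

# Appendix

Appendix A proves the statements of Section 3. Appendix B completes the proofs of Section 4.

## A Proofs for Masking

### A.1 Proof of Lemma 3.1: Decoding

All liveness statements refer to $x$. Rules R1–R3 give three properties:

- A live set is satisfied by some world.
- A subset of a live set is live.
- A live set of at most three conditions has a live extension by a condition on any prescribed view.

Views of level at most $i$ are defined on prefixes in $\mathbb F_q^i$. Let $W_i$ consist of the prefixes $b\in\mathbb F_q^i$ such that $[g=g(b)]$ is live for every view $g$ of level at most $i$. Then $W_d=W$.

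**Part 1.** Two distinct prefixes of length $i$ agree under $g_{i,\alpha}$ for fewer than $d$ values of $\alpha$, because their difference is a nonzero polynomial in $\alpha$ of degree below $d$. On any set of at most $\lambda+1$ prefixes, $g_{i,\alpha}$ is therefore injective for all but at most $\lambda^2d\le q/2$ values of $\alpha$.

If $W_i$ contained $\lambda+1$ prefixes, at least $(\lambda+1)q/2$ conditions would be live. Hence $|W_i|\le\lambda$, and Part 1 follows. For each $i$, fix a view $h_i$ of level $i$ that is injective on $W_i$.

**Part 2.** We show by induction on $i$ that every live set $\pi$ of at most two conditions, all of level at most $i$, is satisfied by a prefix in $W_i$.

Let $i=1$. Extend $\pi$ to a live set by adding a condition $[g_{1,0}=t]$. All views of level one equal the first coordinate. Since live sets are satisfiable, every level-one condition that is live together with $[g_{1,0}=t]$ has value $t$. So the prefix $(t)$ satisfies $\pi$, and the extension property puts it in $W_1$.

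Let $i\ge2$. Extend $\pi$ twice to a live set $\pi\cup\rho$, where
$$\rho=\{[h_{i-1}=\sigma],\ [g_{i,0}=t]\}.$$
By induction and injectivity, exactly one $b\in W_{i-1}$ has $h_{i-1}(b)=\sigma$. We claim:

$(*)$ If $c$ has level at most $i$ and $\rho\cup\{c\}$ is live, then $(b,t)$ satisfies $c$.

If $c$ has level below $i$, apply the induction hypothesis to $\{[h_{i-1}=\sigma],c\}$. The prefix it provides must be $b$.

If $c=[g_{i,\beta}=\tau]$, extend $\rho\cup\{c\}$ to a live set by adding $[g_{i-1,\beta}=\tau']$. The previous case gives $\tau'=g_{i-1,\beta}(b)$. The extended set is satisfiable, so $\tau=\beta\tau'+t=g_{i,\beta}(b,t)$. This proves $(*)$.

By $(*)$, the prefix $(b,t)$ satisfies $\pi$. For any view $g$ of level at most $i$, some set $\rho\cup\{[g=\tau]\}$ is live, and $(*)$ forces $\tau=g(b,t)$. Thus $[g=g(b,t)]$ is live, and $(b,t)\in W_i$. ∎

### A.2 Proof of Lemma 3.2: Coverage

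Suppose $a$ satisfies no condition in the set $\Lambda$ of a body $B$. Let $x\in\mathit{Iso}_a$ in a model of $T_0$. Then $x\in D_c$ for all $c\in\Lambda$. We check that $x$ satisfies every $\mathit{Test}(\alpha,F)$.

If $g_\alpha(a)\in F$, use the link $(x,v,x)$ given by $\mathit{Loop}$. The node $v$ carries every $K$-name. The node $x$ is in $\mathit{Ready}$, and it is in $D_{\alpha,\sigma}$ for every $\sigma\notin F$.

If $g_\alpha(a)\notin F$, use a link $(x,v,z)$ with $z\in D_\emptyset\sqcap\mathit{Loop}$. For $\sigma\in F$ we have $x\in D_{\alpha,\sigma}$, so $v\in K_{\alpha,\sigma}$ by R5. The node $z$ carries every $D$-name by R2. Its link to itself shows that $z\in\mathit{Ready}$.

Hence $x\in B$. A fixed world satisfies no condition in $\Lambda$ with probability $(1-1/(dq))^{dq}\ge1/4$. The probability that this fails for some world and all $m$ bodies is at most $q^de^{-m/4}\le e^{-d}$. ∎

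### A.3 Proof of Theorem 3.1: Masking

Suppose more than $\lambda q/2$ conditions are live at $x$. For $x\in B$, the set $\Lambda$ must avoid all of them. This has probability at most
$$(1-1/(dq))^{\lambda q/2}\le e^{-\lambda/(2d)}=e^{-d}.$$

Otherwise, let $W$ be as in Lemma 3.1. Fix $\alpha$ such that $g_\alpha$ is injective on $W$, and put $S=g_\alpha(W)$. Then $|S|\le\lambda$. By Part 2 of the lemma, $x\in D_{\alpha,\tau}$ for every $\tau\notin S$.

**Claim.** If $F\cap S=\{\sigma\}$ and $x\in\mathit{Test}(\alpha,F)$, then $x\in\langle K_{\alpha,\sigma}\rangle P$.

Let $(x,v,z)$ be a link witnessing the test. Then $v\in K_{\alpha,\sigma}$ and $z\in\mathit{Ready}$. By R4, every set dead at $x$ is dead at $z$. Every $\tau\ne\sigma$ lies outside $F$ or outside $S$, so $z\in D_{\alpha,\tau}$.

Let $a$ be the unique world in $W$ with $g_\alpha(a)=\sigma$, and let $c$ be a condition false at $a$. No world in $W$ satisfies $\{c,[g_\alpha=\sigma]\}$. By Lemma 3.1 this set is dead at $x$, hence at $z$. For $\tau\ne\sigma$, the set $\{c,[g_\alpha=\tau]\}$ is dead at $z$ by R2. Rule R3 now gives $z\in D_c$.

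Thus $z\in\mathit{Iso}_a$. The world $a$ is live at $x$, so it is not exposed. Therefore $z\in P$, which proves the claim.

Since $x\notin P$, property (Scan) gives some $\sigma\in S$ with $x\notin\langle K_{\alpha,\sigma}\rangle P$. By the claim, $x$ fails $\mathit{Test}(\alpha,F)$ whenever $F\cap S=\{\sigma\}$. For random $F$, this has probability
$$\frac1\lambda\Big(1-\frac1\lambda\Big)^{|S|-1}\ge\frac1{e\lambda}.$$
At least half of all $\alpha$ are injective on $W$, so each random test fails with probability at least $1/(6\lambda)$. The $L$ tests are independent. Hence $\Pr[x\in B]\le e^{-L/(6\lambda)}=e^{-d}$. ∎

## B Proofs for the Lower Bounds

### B.1 Proof of Lemma 4.1: Small Models

The conclusion of R5 can fail only at $v_1$. The conclusions of the other rules can fail only at $p_1$. We check the rules at these nodes.

- **R1–R3.** These hold because $p_1\in D_\pi$ exactly when no world in $U$ satisfies $\pi$.
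- **R4.** The only link ending at $p_1$ also starts there.
- **R5.** The premise at $v_1$ says that $p_1\in D_{\alpha,\sigma}$. Then no world in the nonempty set $U$ has $g_\alpha=\sigma$, so $v_1\in K_{\alpha,\sigma}$.
- **R6.** No value is below zero.
- **R7.** The premise gives $i\notin g_\alpha(U)$. The values below $i$ and below $i+1$ are then the same.
- **R8.** Since $p_1\notin P$, the premise must use the link $(p_1,v_1,p_0)$. Thus $v_1\in K_{\alpha,i}$. If $g_\alpha$ is constant on $U$, its value is at least $i$ and differs from $i$, so the conclusion holds. Otherwise, at most $j$ values lie below $i$, so at most $j+1$ lie below $i+1$.
- **R9.** All values are below $q$. As $U$ is balanced and $j\le\lambda$, the premise fails.

The three links of the path show that $p_1\in\mathit{Ready}$. In $I_a$ we also have $p_1\in D_c$ for every $c$ false at $a$. So $p_1\in\mathit{Iso}_a$, while $p_1\notin P$.

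Finally, let $|U|\ge2$ and let $b$ be any world. Choose $a\in U$ and $i$ with $a_i\ne b_i$. The condition $[g_{i,0}=a_i]$ is false at $b$ and live at $p_1$. Thus $p_1\notin\mathit{Iso}_b$. All other nodes carry $P$, so $b$ is not exposed. ∎

### B.2 Proof of Lemma 4.2: Small Counterexamples

Let the rule be $C\sqsubseteq A$.

**Finding a balanced set.** Start with the given set of more than $\lambda^d$ worlds. While some $g_\alpha$ takes between $2$ and $\lambda$ values on the current set, keep only the worlds with its most frequent value. Each step retains at least a $1/\lambda$ fraction and makes a new view constant.

After any $j\le d$ steps, more than one world remains. On the other hand, the values of $d$ different views $g_\alpha$ determine a world. The process therefore stops in fewer than $d$ steps, at a balanced set $U$ with $|U|\ge2$.

**Comparing labels.** With $a$ ranging over $U$, three facts hold.

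1. At a node other than $p_1$, a name holds in $I_U$ exactly when it holds in some $I_a$.
2. A name that holds at $p_1$ in every $I_a$ holds there in $I_U$.
3. A name that fails at $p_1$ in every $I_a$ fails there in $I_U$.

These are immediate from Definition 4.1, except for $N_{\alpha,i,j}$ at $p_1$. In $I_a$, this name holds exactly when $g_\alpha(a)\ge i$. If that is true for every $a$, then no value is below $i$, which gives fact 2. If it is true for no $a$, then $g_\alpha$ is either constant below $i$ or takes more than $\lambda\ge j$ values below $i$. This gives fact 3.

By facts 1 and 3, $w\notin A$ in $I_U$.

**Matching the body.** For each $a\in U$, choose a homomorphism $\theta_a$ from the tree of $C$ to $I_a$ that sends the root to $w$. The path has three layers, which we order by
$$p_0<p_1,\qquad u_0<u_1<u_2<u_3,\qquad v_0<v_1<v_2 .$$
Every edge goes from one layer to the next. The tree is connected, so for each of its nodes $y$ the layer of $\theta_a(y)$ does not depend on $a$. Define $\theta(y)=\min_{a\in U}\theta_a(y)$.

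Each $u_i$ has exactly one predecessor and one successor, and both are nondecreasing functions of $i$. Nondecreasing functions commute with minima, so $\theta$ preserves edges.

If $\theta(y)=p_1$, then $\theta_a(y)=p_1$ for all $a$, and fact 2 shows that the labels of $y$ are preserved. Otherwise $\theta(y)=\theta_a(y)$ for some $a$, and fact 1 applies. Hence $\theta$ is a homomorphism sending the root to $w$, and $w\in C$ in $I_U$. ∎

### B.3 Proof of Theorem 4.2: Prediction

We use the following result (Rompel, 1990; Goldreich, 2004, Chapter 6). If one-way functions secure against polynomial-size circuits exist, there is a polynomial-time signature scheme with a stateless signer and a deterministic verifier that accepts all honestly generated signatures. Given the public key and signatures of messages of its choice, a polynomial-size circuit produces a valid signature of a new message only with negligible probability.

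By padding, it suffices to predict a DNF formula $f$ with $n$ variables and at most $n$ terms, under an arbitrary distribution $\mathcal D$. Generate a key pair with security parameter $n$. Pad signatures to a common length, and let $d$ be $n$ plus that length.

Reducing the coordinates of a world $a$ modulo two gives a bit string. Call its first $n$ bits the *message* $y(a)$. Call $a$ *signed* if the remaining bits are a valid signature of $y(a)$.

**The target.** For $b\in\{0,1\}$, represent the literal "bit $i$ equals $b$" by
$$\mathit{Bit}_{i,b}:=\bigsqcap_{\sigma\not\equiv b\ (\mathrm{mod}\ 2)}D_{[g_{i,0}=\sigma]} .$$
Two properties follow from the definitions.

- (a) If $x\in\mathit{Iso}_a$, then $x$ satisfies the concepts of all literals true at $a$.
- (b) If $a$ is live at $x$ and $x\in\mathit{Bit}_{i,b}$, then $a_i\equiv b\pmod 2$.

From the public key, build a polynomial-size circuit of AND and OR gates over literals that accepts exactly the bit strings of unsigned worlds. Give each gate a new name, and use the $\mathit{Bit}$ concepts for literals. For an AND gate, add a rule deriving its name from the conjunction of its inputs. For an OR gate, add one rule per input. Finally, add a rule deriving $P$ from the output gate.

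Let $T_1$ be $T_0$ together with these rules. By (a), no unsigned world is exposed in a model of $T_1$.

For a term $t$ of $f$, let $E_t$ be the conjunction of the concepts of its literals. The target is
$$T=T_1\cup\{B_l\sqcap E_t\sqsubseteq P:\ l\le m,\ t\text{ a term of }f\}.$$
Its names, and a polynomial bound on its size, are known without knowing $f$ or the $B_l$. Its depth is at most ten.

**The examples.** Given $y\sim\mathcal D$, sign $y$ and let $a\in\{0,1\}^d$ be the message followed by its signature. Present the rule $\mathit{Iso}_a\sqsubseteq P$. For fixed keys, these examples are independent and identically distributed.

Under coverage, the correct label is $f(y)$. If $f(y)=1$, this follows from (a) and Lemma 3.2. If $f(y)=0$, extend $I_a$ by giving each gate name its value on $a$ at $p_1$, and making it true at every other node. At $p_1$, exactly the literals true at $a$ hold, so the output gate and every $E_t$ fail. The extended graph is a model of $T$ that violates the example.

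**The simulation.** Suppose the given predictor runs in time $Q=\mathrm{poly}(n)$ with error $\varepsilon$. Draw and sign $Q$ labeled assignments in advance, and use them to supply its examples. Let $Y$ be the set of assignments drawn, and let $Y^+$ be those labeled one. Answer a closure query $J$ with $\mathrm{cl}_{M'}(J)$, where
$$M'=T_1\cup\{\mathit{Iso}_a\sqsubseteq P:\ y(a)\in Y^+\}.$$
When the predictor requests its challenge, sign the DNF challenge, present the corresponding rule, and output the prediction. The simulation never uses the $B_l$.

Although $M'$ may be exponentially large, its closures are computable in polynomial time. Consider a node $z\notin P$ in a model of $T_0$. The empty set is live at $z$, since otherwise R2 and (Scan) would give $z\in P$. By R3, each view $g_{i,0}$ has a live value at $z$. If $z\in\mathit{Iso}_a$, that value must be $a_i$.

Each node therefore yields at most one exposed world, which can be read off and checked. To compute the closure, alternate between closing under $T_1$ and adding $P$ at nodes that expose a world with message in $Y^+$. Every round but the last adds a label.

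**Correctness.** Say that a *forgery* occurs if some returned closure exposes a world $a$ with $y(a)\notin Y$. Such a world is signed and can be found in polynomial time.

The probability of a forgery is $o(1)$, uniformly over $f$ and $\mathcal D$. Otherwise, for infinitely many $n$, averaging would fix a labeled sample for which this probability is at least a positive constant. A circuit with that sample built in could request the $Q$ signatures, run the simulation up to the challenge, and output a signature of a new message.

Now fix a simulated run without a forgery. Consider a node $x\notin P$ of a returned closure that lies in some $E_t$. Suppose an exposed world $a$ were live at $x$. By (b), $y(a)$ satisfies $t$. There is no forgery, so $y(a)\in Y$, and hence $y(a)\in Y^+$. But then $M'$ contains $\mathit{Iso}_a\sqsubseteq P$, and $a$ is not exposed. This is a contradiction.

Theorem 3.1 therefore applies to every such $x$. The run is independent of the $B_l$, and its queries contain at most $Q$ nodes in total. So all returned closures are models of $T$, except with probability at most $Qme^{-d}$. Under coverage, $T\models M'$ by (a), and then (1) shows that all answers are correct for $T$.

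Thus the simulated run, including the label of the challenge, agrees with a genuine run on $T$ except with probability
$$\Pr[\text{forgery}]+(Qm+1)e^{-d}=o(1).$$
Here we used $d\ge n$ and $Qm=\mathrm{poly}(n)$. For every choice of keys and bodies, the genuine run has error at most $\varepsilon$. The DNF predictor has error at most $\varepsilon+o(1)$, and $\varepsilon>0$ was arbitrary. ∎
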